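# A short proof of the PLQ Kalman smoother theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aravkin, Burke and Pillonetto showed that Kalman smoothing with finite piecewise linear quadratic (PLQ) penalties can be carried out by interior point iterations whose cost is linear in the number of time steps. We give a shorter proof. Once a multiple of the identity is added to the relaxed optimality system, every Newton matrix has a positive definite symmetric part. Plain Gaussian elimination then succeeds in any order, and the cost bound follows by counting. The same positivity proves convergence from an explicit starting point, with no strict feasibility assumption and no appeal to interior point theory.

## 1. Introduction

Let the states $x_k\in\mathbb R^n$ and outputs $z_k\in\mathbb R^m$ obey

$$
x_k=G_kx_{k-1}+w_k,\qquad z_k=H_kx_k+v_k,\qquad k=1,\dots,N. \tag{1.1}
$$

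Here $x_0$ is given, $G_1=I$, and the noises are independent, with positive definite covariances $Q_k$ and $R_k$. For Gaussian noises, the maximum a posteriori (MAP) estimate of the states solves a least squares problem, at a cost linear in $N$. Outliers and jumps call for other losses, such as the $\ell_1$, Huber and Vapnik losses, all of which are PLQ.

The PLQ Kalman smoother theorem of Aravkin, Burke and Pillonetto (2011) says that the cost of an interior point (IP) iteration stays linear in $N$ for every finite penalty in this class. Their proof row-reduces a $7\times7$ block matrix and shows that two of the pivot blocks are invertible and block diagonal. It then identifies the last pivot as positive definite and block tridiagonal, and calls a solver for such matrices. The journal version (Aravkin et al., 2013) adds a convergence theorem, obtained under further hypotheses from the theory of monotone complementarity problems (Kojima et al., 1991). Aravkin et al. (2017) survey the subject. Linear-cost IP iterations were known earlier in optimal control, through banded factorization (Wright, 1993) and Riccati recursions (Rao et al., 1998).

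We follow a slightly different path to the same MAP estimates. Along it, the single inequality (A.1) replaces both the analysis of the pivots and the outside convergence theory. No reduced matrix has to be written down.

The tools are known. Regularization tied to the barrier parameter appears in Zhao and Li (2001) and Pougkakiotis and Gondzio (2021), and Cummins et al. (2026) study strongly monotone central path equations for cone programs. That regularized systems can be factored in any order is the principle of Vanderbei (1995). Our step rule adapts short-step path following for monotone operators (Nesterov and Nemirovskii, 1994, Chapter 7; see also Tran-Dinh et al., 2017). The contribution of this note is to combine these ideas into a brief and complete proof of the smoothing theorem.

Section 2 recalls PLQ densities. Section 3 presents the iteration and the theorem, and explains how the originally printed operation count must be read. Section 4 concludes, and the two main proofs are in the Appendix.

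## 2. PLQ Penalties and Their Densities

### 2.1 Preliminaries

For positive definite $D$, put $\|y\|_D^2=\langle y,Dy\rangle$, so that $|\langle e,d\rangle|\le\|e\|_{D^{-1}}\|d\|_D$. Unmarked norms are Euclidean. Products, quotients, powers and inequalities of vectors are componentwise, and $\mathbf 1$ is the vector of ones. Cost means the number of arithmetic operations.

### 2.2 PLQ densities

**Definition 2.1.** Given a nonempty polyhedron $U=\{u: A^Tu\le a\}$ and a symmetric positive semidefinite matrix $M$, set

$$
\theta_{U,M}(y)=\sup_{u\in U}\Big\{\langle u,y\rangle-\tfrac12\langle u,Mu\rangle\Big\}. \tag{2.1}
$$

A *PLQ penalty* is a function $\rho(y)=\theta_{U,M}(b+By)$ with $B$ injective. A *PLQ density* is one proportional to $e^{-\rho}$, where $\rho$ is a PLQ penalty that is coercive: $\rho(y)\to\infty$ as $\|y\|\to\infty$. ∎

Let $U^\infty=\{u:A^Tu\le0\}$ be the horizon cone of $U$. The hypothesis of the smoother theorem is

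$$
\mathrm{Null}(M)\cap U^\infty=\{0\}. \tag{2.2}
$$

It holds exactly when $\theta_{U,M}$ is finite everywhere (Rockafellar and Wets, 1998, Example 11.18). The $L_2$ loss satisfies it because $M=1$. The $\ell_1$, Huber and Vapnik losses satisfy it because $U$ is bounded.

## 3. Kalman Smoothing with PLQ Densities

When the noises in (1.1) have PLQ densities, the MAP estimates are the minimizers of

$$
f(x)=\sum_{k=1}^N\rho_k^w\big(Q_k^{-1/2}(x_k-G_kx_{k-1})\big)+\rho_k^v\big(R_k^{-1/2}(z_k-H_kx_k)\big) \tag{3.1}
$$

over $x=(x_1,\dots,x_N)$. Write $f$ as a sum of *terms* $\theta_{U_j,M_j}(c_j+C_jx)$. We take one term for each penalty, or one for each summand if the penalty is a sum of scalar losses. Each term belongs to a time $k$ and involves no states other than $x_{k-1}$ and $x_k$. Stacking the terms gives

$$
f(x)=\theta_{U,M}(c+Cx),\qquad U=\{u:A^Tu\le a\},
$$

with $M=\mathrm{diag}(\{M_j\})$ and $A=\mathrm{diag}(\{A_j\})$.

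Term $j$ has a dual vector $u_j$ and a vector $q_j$ of multipliers, one for each inequality defining $U_j$. Collect all unknowns in $\zeta=(x,u,q)$, and set

$$
\kappa=\dim\zeta,\qquad \ell=\dim q,\qquad p=\max_j\dim u_j .
$$

For penalties of a given size, $\kappa$ is proportional to $N$ and $p$ is independent of $N$. Define

$$
F(\zeta)=K\zeta+\begin{bmatrix}0\\-c\\a\end{bmatrix},\qquad
K=\begin{bmatrix}0&C^T&0\\-C&M&A\\0&-A^T&0\end{bmatrix}.
$$

Apart from the block $M$, the matrix $K$ is skew-symmetric. Hence

$$
\langle Kd,d\rangle=\langle Md_u,d_u\rangle\ge0\quad\text{for all } d=(d_x,d_u,d_q). \tag{3.2}
$$

**Lemma 3.1 (KKT system).** Let every noise have a PLQ density satisfying (2.2). Then $f$ has a minimizer. Moreover, $x$ is a minimizer if and only if, for some $u,q,s$,

$$
F(\zeta)=(0,0,s),\qquad s,q\ge0,\qquad\langle s,q\rangle=0. \tag{3.3}
$$

∎

We call such a $\zeta$ a *KKT point*. The usual IP relaxation of (3.3) asks for $sq=\mu\mathbf 1$ in place of $\langle s,q\rangle=0$. We also replace $F(\zeta)$ by $F(\zeta)+\mu\zeta$. With $t=1/\mu$, the relaxed system becomes

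$$
E_t(\zeta):=tF(\zeta)+\zeta-(0,0,\mathbf 1/q)=0,\qquad q>0 .
$$

Its Jacobian is $tK+D$, where $D=I+\mathrm{diag}(0,0,\mathbf 1/q^2)$. At $t=0$ it has the solution $\zeta=(0,0,\mathbf 1)$. Starting there, we repeatedly raise $t$ and take one Newton step:

$$
t_+=t+\frac1{4\|F(\zeta)\|_{D^{-1}}},\qquad (t_+K+D)\,d=-E_{t_+}(\zeta),\qquad \zeta_+=\zeta+d. \tag{3.4}
$$

If $F(\zeta)=0$, then $\zeta$ is a KKT point and we stop.

**Theorem 3.2 (PLQ Kalman smoother theorem).** Let every $w_k$ and $v_k$ in (1.1) have a PLQ density satisfying (2.2). Then the IP method (3.4) is well defined, and it minimizes (3.1) at a cost per iteration that is linear in $N$. More precisely:

1. Each iteration costs $O(\kappa(n+p)^2)$.
2. Unless the method stops at a KKT point, its iterates are bounded, the residuals of (3.3) tend to zero geometrically, and every cluster point is a KKT point. In particular, the distance from $x$ to the set of MAP estimates tends to zero. ∎

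A count in terms of $N,n,m$ alone presupposes a limit on the size of the penalty descriptions. We use the natural one, which the four standard losses meet.

**Corollary 3.3.** Suppose also that each penalty on $\mathbb R^i$ is described by $O(i)$ dual variables and inequalities. Then an iteration costs

- $O(Nn^3+Nm^3)$ in all cases, hence $O(Nn^3)$ when $m=O(n)$;
- $O(Nn^3+Nmn^2)$ when the measurement penalties are sums of scalar losses.

**Proof.** We have $\kappa=O(N(n+m))$. In the first case $p=O(n+m)$, and in the second $p=O(n)$. ∎

**Remark 3.4 (the printed count).** Aravkin et al. (2011) print the count $O(Nn^3+Nm)$, which their text explains is per iteration. Corollary 3.3 gives this count for arbitrary penalties when $m=O(n)$. For scalar measurement losses it gives it for every $m$, with the coefficient of $Nm$ depending on $n$. Their elimination incurs the same costs, but they leave out the work on the measurement blocks.

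Some such qualification is unavoidable. Take $x_0=0$, $G_k=0$ for $k\ge2$, $Q_k=I$, $R_k=I$ and $z_k=\mathbf 1$, with $\rho^w_k(y)=\frac12\|y\|^2$ and $\rho^v_k(y)=\frac12\langle y,M_k^{-1}y\rangle$. There are no inequalities, so one full Newton step of their method returns the minimizer

$$
x_k=(I+H_k^TM_k^{-1}H_k)^{-1}H_k^TM_k^{-1}\mathbf 1 .
$$

At $M_k=I$ and $H_k=0$, changing any one entry of $H_k$ changes $x_k$. Thus $Nmn$ entries must be read, which is not $O(Nn^3+Nm)$ when $m=n^3$. At $n=1$, $H_k=\mathbf 1$ and $M_k=I$, changing any symmetric pair of off-diagonal entries of $M_k$ to $\frac12$ changes $x_k$. Thus unstructured measurement penalties need at least order $Nm^2$ operations. ∎

## 4. Conclusions

Both parts of the smoother theorem follow from the positivity of the regularized Newton matrix. The dynamics enter the operation count only through the fact that each term involves two consecutive states. Coercivity and (2.2) are needed only for Lemma 3.1, and $U$ may have empty interior.

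As in the original theorem, the linear bound concerns one iteration. The convergence rate proved below depends on $\ell$ and on the norm of a KKT point, so we do not claim an iteration count independent of $N$. The short steps in (3.4) were chosen for ease of proof. The elimination argument also covers the original, unregularized Newton system (Remark A.1).

## References

- A. Aravkin, J. V. Burke and G. Pillonetto (2011). A statistical and computational theory for robust and sparse Kalman smoothing. arXiv:1111.2730.
- A. Aravkin, J. V. Burke and G. Pillonetto (2013). Sparse/robust estimation and Kalman smoothing with nonsmooth log-concave densities: modeling, computation, and theory. *J. Mach. Learn. Res.* 14. arXiv:1301.4566.
- A. Aravkin, J. V. Burke, L. Ljung, A. Lozano and G. Pillonetto (2017). Generalized Kalman smoothing: modeling and algorithms. *Automatica* 86. arXiv:1609.06369.
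- M. Cummins, M. Santamaria and B. O'Donoghue (2026). Strongly monotone central path equations for quadratic cone programs. arXiv:2611.18403.
- M. Kojima, N. Megiddo, T. Noma and A. Yoshise (1991). *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Springer.
- Yu. Nesterov and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- S. Pougkakiotis and J. Gondzio (2021). An interior point-proximal method of multipliers for convex quadratic programming. *Comput. Optim. Appl.* 78. arXiv:1904.10369.
- C. V. Rao, S. J. Wright and J. B. Rawlings (1998). Application of interior-point methods to model predictive control. *J. Optim. Theory Appl.* 99.
- R. T. Rockafellar (1970). *Convex Analysis*. Princeton University Press.
- R. T. Rockafellar and R. J-B. Wets (1998). *Variational Analysis*. Springer.
- Q. Tran-Dinh, T. Sun and S. Lu (2017). Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms. arXiv:1707.07403.
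- R. J. Vanderbei (1995). Symmetric quasidefinite matrices. *SIAM J. Optim.* 5.
- S. J. Wright (1993). Interior point methods for optimal control of discrete time systems. *J. Optim. Theory Appl.* 77.
- Y.-B. Zhao and D. Li (2001). On a new homotopy continuation trajectory for nonlinear complementarity problems. *Math. Oper. Res.* 26.

## Appendix

### Proof of Lemma 3.1

The penalties are finite, convex and coercive, hence continuous and bounded below. The map $x\mapsto(x_k-G_kx_{k-1})_{k=1}^N$ is an affine bijection. So $f$ is continuous and coercive, and it has a minimizer.

Put $y=c+Cx$. Since $\theta_{U,M}$ is finite and convex, $\partial f(x)=C^T\partial\theta_{U,M}(y)$. Since it is the conjugate of a closed proper convex function, $\partial\theta_{U,M}(y)$ is the set of maximizers in (2.1). These are Theorems 23.9 and 23.5 of Rockafellar (1970). By the Lagrange multiplier rule for linear constraints, $u$ is such a maximizer if and only if $s:=a-A^Tu\ge0$ and $y-Mu=Aq$ for some $q\ge0$ with $\langle s,q\rangle=0$. Together with $C^Tu=0$, these conditions are (3.3). So (3.3) is solvable for $u,q,s$ exactly when $0\in\partial f(x)$. ∎

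### Proof of Theorem 3.2

Whenever $q>0$, (3.2) shows that the Newton matrix $J=t_+K+D$ satisfies

$$
\langle Jd,d\rangle\ge\|d\|_D^2\quad\text{for all } d. \tag{A.1}
$$

**Part 1: cost.** By (A.1), every principal submatrix of $J$ is nonsingular. Gaussian elimination along the diagonal therefore meets no zero pivot, in any order. Eliminate the scalar unknowns in the order $q,u,x_1,\dots,x_N$.

Call two remaining unknowns *linked* if either occurs in the other's row. Eliminating an unknown alters only the entries among those linked to it. For a term $j$ at time $k$, the form of $K$ then shows that, when its turn comes,

- a coordinate of $q_j$ is linked only to $u_j$, so it creates links only within $u_j$;
- a coordinate of $u_j$ is linked only to $u_j,x_{k-1},x_k$, so it creates links only among these;
- a coordinate of $x_k$ is linked only to $x_k,x_{k+1}$, because the earlier states are gone.

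Each of the $\kappa$ pivots thus has at most $2n+p$ links and costs $O((n+p)^2)$. The matrices $K$ and $J$ and the triangular factors have $O(\kappa(n+p))$ nonzero entries. This number bounds the cost of setting up (3.4) and of back substitution.

**Part 2: convergence.** We first show that every iterate satisfies

$$
q>0,\qquad tF(\zeta)+\zeta=(0,0,\sigma),\qquad \sigma=\frac{\mathbf 1-h^2}{q}\ \text{ for some } h \text{ with } \|h\|\le\tfrac12. \tag{A.2}
$$

This holds at the start, with $h=0$. Suppose it holds at $(t,\zeta)$. Then $E_t(\zeta)=(0,0,-h^2/q)$, so $\|E_t(\zeta)\|_{D^{-1}}\le\|h^2\|\le\frac14$. The choice of $t_+$ gives $\|E_{t_+}(\zeta)\|_{D^{-1}}\le\frac12$, and (A.1) yields

$$
\|d\|_D^2\le-\langle E_{t_+}(\zeta),d\rangle\le\tfrac12\|d\|_D .
$$

Hence $h_+:=d_q/q$ has $\|h_+\|\le\|d\|_D\le\frac12$, and $q_+=q(\mathbf 1+h_+)>0$. Since $F$ is affine, the Newton equation reads

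$$
t_+F(\zeta_+)+\zeta_+=\Big(0,0,\frac{\mathbf 1-h_+}{q}\Big)=\Big(0,0,\frac{\mathbf 1-h_+^2}{q_+}\Big).
$$

This proves (A.2). In particular, the method is well defined and $0<\sigma q\le\mathbf 1$.

Now take a KKT point $\zeta^*$, with slack $s^*$, from Lemma 3.1. By (3.2) and (3.3),

$$
\langle F(\zeta),\zeta-\zeta^*\rangle\ge\langle F(\zeta^*),\zeta-\zeta^*\rangle=\langle s^*,q\rangle\ge0 .
$$

The inner product of the equation in (A.2) with $\zeta-\zeta^*$ therefore gives

$$
\langle\zeta,\zeta-\zeta^*\rangle\le\langle\sigma,q-q^*\rangle\le\ell,
\qquad\text{so}\qquad \|\zeta\|\le\|\zeta^*\|+\sqrt\ell .
$$

Using (A.2) again,

$$
t\,\|F(\zeta)\|_{D^{-1}}\le\|\zeta\|+\|\sigma q\|\le\beta:=\|\zeta^*\|+2\sqrt\ell .
$$

The first step makes $t$ positive. By (3.4), each later step multiplies $t$ by at least $1+1/(4\beta)$. Finally, with $s=\sigma/t>0$, (A.2) gives

$$
\|F(\zeta)-(0,0,s)\|\le\beta/t,\qquad \langle s,q\rangle\le\ell/t .
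$$

Both residuals tend to zero geometrically, so every cluster point of the bounded sequence of iterates satisfies (3.3). By Lemma 3.1, its state component minimizes (3.1). ∎

**Remark A.1 (the unregularized system).** This remark is not needed for the theorem. After the slack increments are substituted out, the Newton system of Aravkin et al. (2011) has, up to signs, the matrix $J_0=K+\mathrm{diag}(0,0,s/q)$ with $s,q>0$. The count in Part 1 applies to $J_0$ provided its leading principal submatrices, in the order $q,u,x$, are nonsingular.

Let $d$ be supported on an initial segment of that order, with $J_0d$ vanishing on the segment. Then $\langle J_0d,d\rangle=0$, so $d_q=0$ and $Md_u=0$. If the segment reaches $u$, the $q$-rows give $A^Td_u=0$, and (2.2) forces $d_u=0$. If it reaches $x$, the $u$-rows give $Cd_x=0$, and coercivity of $f$ forces $d_x=0$. Hence $d=0$, and the same cost bounds hold for their iteration. ∎
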